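\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Wass}{\mathbf{d}_1}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{A direct existence proof for first order quasi-stationary Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the existence theorem of Camilli, Marchi and Mendico for first order quasi-stationary Mean Field Games on the torus. The assumptions are a bounded initial density, their condition on the Aubry sets, and a uniformly convex Hamiltonian of quadratic growth whose local $C^2$ bounds are uniform in the measure. This uniformity is implicit in the original proof, and we show that it cannot be dropped. The solution is the limit of an explicit Euler scheme, and an elementary volume estimate shows that it is transported by a flow. We use neither a fixed point theorem nor the well-posedness theory of transport equations with rough coefficients.
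\end{abstract}

\noindent\textit{Keywords:} Mean Field Games, weak KAM theory, semiconcave functions, Lagrangian flows.\\
\noindent\textit{Mathematics Subject Classification:} 35Q89, 35Q49, 49N80, 37J51.

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry--Lions \cite{ll} and Huang--Malham\'e--Caines \cite{hmc}, describe equilibria in a continuum of agents who anticipate the evolution of the population. The quasi-stationary model of Mouzouni \cite{mou}, see also \cite{cm}, gives up this anticipation. At time $t$ each agent solves an ergodic control problem in which the current distribution $m(t)$ is frozen. Without noise, this leads to the system
\begin{equation}\label{MFG}
\begin{cases}
\cH(x,Du(t),m(t))=\alpha(t) & \text{in } \T^d,\ \forall t\in[0,T],\\
\partial_t m-\diver\big(m\,D_p\cH(x,Du(t),m(t))\big)=0 & \text{in } (0,T)\times\T^d,\\
m(0)=m_0 & \text{in } \T^d.
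\end{cases}
\end{equation}
Camilli, Marchi and Mendico \cite[Theorem 3.2]{cmm} obtained a solution when, along every continuous curve of measures, the Aubry sets have exactly one common point. Their $u$ is a Peierls barrier, and their $m$ is bounded and is the image of $m_0$ under the flow of the drift $b=-D_p\cH(x,Du,m)$. The purpose of this note is to give a simpler proof of all these conclusions. We make explicit one assumption used in \cite{cmm}, namely that the local $C^2$ bounds on $\cH$ are uniform in $m$. Without it the theorem is false, see Example \ref{ex}.

The proof in \cite{cmm} follows the Peierls barrier and the Aubry set along sequences of curves of measures, solves the continuity equation by the theory of $BV$ vector fields \cite{amb,ac}, and concludes with Schauder's theorem. The second step is more delicate than it appears. That theory requires $\diver b$ to be absolutely continuous, which already fails for mechanical Hamiltonians (Example \ref{ex} again). Fields of class $BV$ with a singular divergence are treated by Ambrosio, Bianchini, Renzi and Vitillaro \cite{abrv}, on the basis of the long work of Bianchini and Bonicatto on Bressan's compactness conjecture \cite{bb}.

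Our argument has three parts. First, the assumption on the Aubry sets forces all of them to be one and the same point. The continuity of the barrier in $m$ is then just the stability of viscosity solutions. Second, \eqref{MFG} is an initial value problem, so it can be solved as in Peano's theorem, by an Euler scheme with a smoothed drift. This already gives everything except the flow. Third, the flows of the scheme converge. The reason is that $b$ is essentially expansive in a suitable local metric. Hence two nearby trajectories can move far apart only if a small ball gains a large volume, and few balls can do so on a torus. Beyond standard analysis, we quote only basic weak KAM theory for a fixed Hamiltonian and the chain rule in $BV$.

Several ideas come from earlier work. Hu \cite{hu} studies a contact version of \eqref{MFG}, where he gets continuity in $m$ from stability and uniqueness of viscosity solutions. He also recovers solutions of \eqref{MFG} for separable Hamiltonians by a vanishing discount limit, assuming that the Aubry set is a single point along each curve of measures. He too uses Schauder's theorem and takes the flow from the $BV$ theory. Bounding the density through semiconcavity and smoothing is classical in first order MFG, see \cite{card}. Our Lemma \ref{lem:tube} is a local, quantitative form of the almost everywhere uniqueness of forward trajectories for expansive one-sided Lipschitz fields, for which we refer to Lions and Seeger \cite{ls}. Freezing the local structure of $Db$ goes back to Bouchut \cite{bou} and Ambrosio \cite{amb}, and adding up errors over short approximate flow tubes is in the spirit of \cite{bb}. In view of \cite{abrv,bb}, we claim no novelty for the conclusion of Lemma \ref{lem:flow}, only for its short proof.

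Section \ref{sec:HJ} deals with the Hamilton-Jacobi equation for a frozen measure. In Section \ref{sec:MFG} we state and prove the existence theorem.

\section{The ergodic Hamilton-Jacobi equation}\label{sec:HJ}

We identify functions and measures on $\T^d=\R^d/\mathbb{Z}^d$ with periodic ones on $\R^d$, and we lift curves to $\R^d$. The set $\cP(\T^d)$ of probability measures is compact for the Kantorovich-Rubinstein distance $\Wass$. We assume the following on the Hamiltonian.
\begin{itemize}
\item[\textbf{(H)}] $\cH(x,p,m)$ is continuous in $m\in\cP(\T^d)$ and of class $C^2$ in $(x,p)$, with $C^2$ norm on bounded sets bounded uniformly in $m$. For some $c_H>0$,
\[
\cH\ge |p|^2/c_H-c_H,\qquad D^2_p\cH\ge \Id/c_H,\qquad |D_p\cH|\le c_H(1+|p|).
\]
\end{itemize}
By Ascoli's theorem, $m_n\to m$ implies $\cH(\cdot,\cdot,m_n)\to\cH(\cdot,\cdot,m)$ in $C^1_{\rm loc}$.

Let $\cL(x,v,m)=\sup_p\{p\cdot v-\cH(x,p,m)\}$. The critical value, the Peierls barrier and the projected Aubry set are
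\begin{gather*}
\alpha^m=\inf_{\varphi\in C^1(\T^d)}\max_{x}\cH(x,D\varphi(x),m),\\
h^m(x,y)=\liminf_{\tau\to\infty}\ \inf_{\gamma(0)=x,\ \gamma(\tau)=y}\int_0^\tau\big(\cL(\gamma,\dot\gamma,m)+\alpha^m\big)\,ds,\\
\cA^m=\{x\in\T^d: h^m(x,x)=0\},
\end{gather*}
where $\gamma$ runs over absolutely continuous curves in $\T^d$. We recall three classical facts, see \cite{fa,fs}.

\begin{proposition}\label{prop:KAM}
Assume \textbf{(H)} and fix $m\in\cP(\T^d)$.
\begin{enumerate}
\item The equation $\cH(x,Dw,m)=\alpha$ has a viscosity solution on $\T^d$ only for $\alpha=\alpha^m$, and each $h^m(x,\cdot)$ is a solution.
\item Every solution $w$ is Lipschitz and is a weak KAM solution. That is, for all $\tau>0$ and $y\in\T^d$,
\begin{equation}\label{LO}
w(y)=\min_{\gamma(0)=y}\Big\{w(\gamma(-\tau))+\int_{-\tau}^0\big(\cL(\gamma,\dot\gamma,m)+\alpha^m\big)\,ds\Big\},
\end{equation}
and one curve $\gamma:(-\infty,0]\to\T^d$, called calibrated, attains the minimum for all $\tau$. For $s<0$, $w$ is differentiable at $\gamma(s)$ and $\dot\gamma(s)=D_p\cH(\gamma(s),Dw(\gamma(s)),m)$.
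\item Two solutions which agree on $\cA^m$ are equal.
\end{enumerate}
\end{proposition}

The structural assumption of \cite{cmm} is the following.
\begin{itemize}
\item[\textbf{(A)}] For each $m\in C([0,T];\cP(\T^d))$, the set $\bigcap_{t\in[0,T]}\cA^{m(t)}$ consists of exactly one point $x_m$.
\end{itemize}

\begin{proposition}\label{prop:U}
Assume \textbf{(H)} and \textbf{(A)}. There is $\bar x\in\T^d$ such that $\cA^m=\{\bar x\}$ for all $m\in\cP(\T^d)$. The function $U^m:=h^m(\bar x,\cdot)$ depends continuously on $m$ in the uniform norm. Moreover, for constants $R,K$ independent of $m$,
\begin{equation}\label{bounds}
|DU^m|\le R,\qquad D^2U^m\le K\,\Id\quad\text{in the sense of distributions.}
\end{equation}
\end{proposition}

\begin{proof}
Applied to a constant curve, \textbf{(A)} says that each $\cA^m$ is a single point. Applied to the segment $(1-t/T)m+(t/T)m'$, it says that $\cA^m$ meets $\cA^{m'}$. This proves the first claim.

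Testing the equation at the extrema of $U^m$ gives $|\alpha^m|\le\max_x|\cH(x,0,m)|$, so the first bound in \eqref{bounds} follows by coercivity. Set
\[
C_b:=c_H(1+R).
\]
Calibrated curves have speed at most $C_b$. For $|v|\le C_b+1$, the momentum $D_v\cL$ is bounded by uniform convexity, and then so is the Hessian of $\cL$ in $(x,v)$, uniformly in $m$. Let $\gamma$ be calibrated with $\gamma(0)=y$, and let $|z|\le1$. Using the curves $\gamma(s)\pm(1+s)z$ in \eqref{LO} with $\tau=1$, and Taylor's formula, we get
\[
U^m(y+z)+U^m(y-z)-2U^m(y)\le K|z|^2 .
\]
This is the second bound.

Finally, let $m_n\to m$. The pairs $(U^{m_n},\alpha^{m_n})$ are precompact in $C(\T^d)\times\R$. By stability, any limit $(w,\alpha)$ solves $\cH(x,Dw,m)=\alpha$ in the viscosity sense, and $w(\bar x)=0$. By Proposition \ref{prop:KAM}, $\alpha=\alpha^m$ and $w=U^m$.
\end{proof}

We shall also use the following property of functions $w_n$ which satisfy the bounds \eqref{bounds} and converge uniformly to $w$:
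\begin{equation}\label{grad}
y_n\to y\quad\Longrightarrow\quad Dw_n(y_n)\to Dw(y),\quad\text{provided these gradients exist.}
\end{equation}
To see it, pass to the limit in $w_n(y_n+z)\le w_n(y_n)+Dw_n(y_n)\cdot z+K|z|^2/2$.

\section{The quasi-stationary system: existence of solutions}\label{sec:MFG}

In \eqref{MFG}, the first equation is understood in the viscosity sense for every $t$, and the second in the sense of distributions. We write $Q=[0,T]\times\T^d$.

\begin{theorem}\label{thm}
Assume \textbf{(H)}, \textbf{(A)} and
\begin{itemize}
\item[\textbf{(IC)}] $m_0\in\cP(\T^d)$ has a density in $L^\infty(\T^d)$.
\end{itemize}
Then \eqref{MFG} has a solution $(u,\alpha,m)$ with $u(t,y)=h^{m(t)}(x_m,y)$ and $\alpha(t)=\alpha^{m(t)}$, such that:
\begin{itemize}
\item[i)] $\Wass(m(t),m(s))\le C_b|t-s|$ for all $s,t\in[0,T]$;
\item[ii)] each $m(t)$ has a density, and $\|m(t)\|_\infty\le e^{\lambda T}\|m_0\|_\infty$, where $\lambda$ depends only on $\cH$;
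\item[iii)] $m(t)=X(t,\cdot)\#m_0$ for all $t$, where $X$ is a Borel map satisfying, for a.e.\ $x$ and all $t$,
\begin{equation}\label{flow}
X(t,x)=x-\int_0^tD_p\cH\big(X(s,x),Du(s,X(s,x)),m(s)\big)\,ds,
\end{equation}
the gradient existing for a.e.\ $s$;
\item[iv)] $u(t,\cdot)$ is Lipschitz continuous, uniformly in $t$;
\item[v)] $u(t,\cdot)$ is semiconcave with linear modulus, uniformly in $t$, and $u$ is continuous on $Q$;
\item[vi)] $u(t,\cdot)$ is a weak KAM solution for $\cH(\cdot,\cdot,m(t))$, as in Proposition \ref{prop:KAM}.
\end{itemize}
\end{theorem}

\begin{remark}
This is \cite[Theorem 3.2]{cmm}, with the following clarifications. The signs in \eqref{LO} and \eqref{flow} are those dictated by \eqref{MFG}. The coercivity bound is printed in \cite{cmm} as $\cH\ge c_H(|p|^2-1)$, which is incompatible with the bound on $D_p\cH$, so we have replaced its leading coefficient by $1/c_H$. Finally, the uniformity in $m$ of the $C^2$ bounds is not listed in \cite{cmm}, but the semiconcavity estimate in \cite[Lemma 3.5]{cmm} relies on it. The corresponding condition appears in \cite{hu} as assumption (F1).
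\end{remark}

The next example is not used in the proof. It shows why we avoid the results of \cite{amb,ac}, and why the uniformity is needed.

\begin{example}\label{ex}
Let $d=1$, let $m_0$ be the Lebesgue measure, and let $\cH=(p^2-f(x,m)^2)/2$, where $f\ge0$ is even in $x$ and vanishes only at $x=0$. Then $\alpha^m=0$, $\cA^m=\{0\}$, and $h^m(0,x)=\int_0^{|x|}f(y,m)\,dy$ for $|x|\le1/2$. The drift is $-\mathrm{sign}(x)f$.

(a) For $f=g:=|\sin\pi x|$ all the assumptions hold. The drift jumps at $x=1/2$, so its divergence is not absolutely continuous.

(b) Put $s=\Wass(m,m_0)$ and $f=g+sg/\sqrt{g^2+s^6}$, with $f=g$ if $s=0$. Then $f$ is jointly continuous, $f^2$ is smooth in $x$, and only the uniformity of the $C^2$ bounds fails. Since $m_0$ is not stationary, along any solution $s$ takes all small positive values. As $\partial_x^2h^m(0,x)=\pi(1+s^{-2})$ at $x=0$, property v) is false.

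Nor can i)--iii) hold together, with any constants. Suppose that $s=\eps$ at time $t$. By i), $\eps/2\le s\le3\eps/2$ during the preceding time interval of length $\eps/(2C_b)$. Trajectories always move towards $0$, and during that interval their speed is at least $\eps/4$ where $|x|\ge\eps^3$. So the mass initially in $\{|x|\le\eps^2/(8C_b)\}$ lies in $\{|x|\le\eps^3\}$ at time $t$, and $\|m(t)\|_\infty\ge1/(8C_b\eps)$.
\end{example}

We prepare the proof with three lemmas, which are needed only for iii). Given $m\in C([0,T];\cP(\T^d))$, set
\begin{equation}\label{drift}
u(t,\cdot)=U^{m(t)},\qquad b(t,x)=-D_p\cH(x,Du(t,x),m(t)),
\end{equation}
with $b=0$ on the Borel null set $\Sigma\subset Q$ where $Du$ does not exist. By \eqref{grad}, $t\mapsto b(t,\cdot)$ is continuous in $L^1(\T^d)$. By \eqref{bounds},
\[
S_t:=K\,\Id-D^2u(t,\cdot)
\]
is a measure with values in the nonnegative symmetric matrices. Its trace $\mu_t$ is weakly continuous in $t$ and has mass $Kd$ on $\T^d$.

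\begin{lemma}\label{lem:chain}
Assume \textbf{(H)} and \textbf{(A)}. There are a constant $\Lambda\ge1$ and Borel matrix fields $M,G$ on $Q$ such that, for every $t$,
\begin{equation}\label{structure}
Db(t,\cdot)=M(t,\cdot)\,S_t+G(t,\cdot)\,dx,
\end{equation}
where $|G|\le\Lambda$ and $M$ takes values in the set $\cE$ of symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$. In particular, $|Db(t,\cdot)|(\T^d)$ is bounded in $t$.
\end{lemma}

\begin{proof}
Vol'pert's chain rule \cite[Theorem 3.96]{afp} states that, for $\Phi\in C^1$ and a locally bounded $w\in BV_{\rm loc}$,
\[
D(\Phi\circ w)=\Big(\int_0^1D\Phi\big(\theta w^++(1-\theta)w^-\big)\,d\theta\Big)Dw .
\]
Here $w^\pm$ are the one-sided approximate limits, which exist $|Dw|$-a.e.\ and agree off the jump set. Take $w(x)=(x,Du(t,x))$ and $\Phi=-D_p\cH(\cdot,\cdot,m(t))$. We obtain \eqref{structure}, where $M(t,x)$ is the mean of $D_p^2\cH(x,\cdot,m(t))$ on the segment $[Du^-,Du^+]$, and $G=-KM-D_xD_p\cH(x,Du,m(t))$. The bounds follow from \textbf{(H)}.

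As for joint measurability, $M(t,x)$ is the limit as $j\to\infty$ of the mean of
\[
D_p^2\cH\big(x,\theta Du(t,x+z)+(1-\theta)Du(t,x-z),m(t)\big)
\]
over $|z|<1/j$ and $\theta\in[0,1]$. Where this limit does not exist we put $M=\Id$, and on $\Sigma$ we put $G=0$.
\end{proof}

The second lemma is the volume estimate. We denote by $\omega_{d-1}$ the volume of the unit ball of $\R^{d-1}$, with $\omega_0=1$.

\begin{lemma}\label{lem:tube}
Let $I=[a,a']$, let $v$ and $Dv$ be bounded and continuous on $I\times\R^d$, and let $Z_{s,t}$ be the flow of $v$ from time $s$ to time $t$. Let $\gamma:I\to\R^d$ be Lipschitz and let $\ell,N>0$. Suppose that:
\begin{itemize}
\item[(a)] $\int_I|\dot\gamma-v(t,\gamma)|\,dt\le\ell$;
\item[(b)] for all $t\in I$, the set $Z_{a,t}(B(\gamma(a),6\ell))$ has volume at most $N\omega_{d-1}\ell^d$;
\item[(c)] for some $k\ge0$ with $\int_Ik\,dt\le1$, we have $\langle Dv(t,y)z,z\rangle\ge-k(t)|z|^2$ for all $z\in\R^d$ whenever $|y-\gamma(t)|\le(N+7)\ell$.
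\end{itemize}
Then $|\gamma(t)-Z_{a,t}(\gamma(a))|\le N\ell$ for all $t\in I$. The same holds for any scalar product on $\R^d$, with its own norm, balls and volume.
\end{lemma}

\begin{proof}
For $s\in I$, let $\xi_s$ be the curve that follows $\gamma$ up to time $s$ and the flow of $v$ afterwards. It satisfies (a) as well. The function
\[
\Delta(t)=\max_{s\in I}|\xi_s(t)-\gamma(t)|
\]
is continuous and vanishes at $a$. So it suffices to show that $\Delta\le(N+1)\ell$ on $[a,t]$ implies $\Delta(t)\le N\ell$.

Take $s\in I$ and $y\in B(\xi_s(t),\ell)$, and let $\zeta(\tau)=Z_{t,\tau}(y)$ for $\tau\le t$. As long as $|\zeta-\xi_s|\le6\ell$, condition (c) applies on the segment between these two points and gives
\[
\frac{d}{d\tau}|\zeta-\xi_s|\ge-k\,|\zeta-\xi_s|-|\dot\xi_s-v(\tau,\xi_s)|.
\]
Gronwall's lemma, used backwards from $t$, yields $|\zeta-\xi_s|\le2e\ell<6\ell$. This bound therefore persists down to $\tau=a$, that is, $y\in Z_{a,t}(B(\gamma(a),6\ell))$.

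Thus the set in (b) contains the $\ell$-neighbourhood of the continuous arc $s\mapsto\xi_s(t)$. This arc contains two points at distance $\Delta(t)$. Every hyperplane between them and orthogonal to their difference meets the arc, so it cuts the neighbourhood in a set containing a $(d-1)$-dimensional ball of radius $\ell$. By Fubini's theorem and (b), $\omega_{d-1}\ell^{d-1}\Delta(t)\le N\omega_{d-1}\ell^d$.

The last assertion follows by a linear change of variables.
\end{proof}

From now on, $\phi_r(z)=r^{-d}\phi(z/r)$ is a standard mollifier supported in $B(0,r)$, and convolutions act on the space variable.

\begin{lemma}\label{lem:flow}
Assume \textbf{(H)} and \textbf{(A)}, and let $b$ be given by \eqref{drift}. Let $b_n$ be Borel fields with $|b_n|\le C_b$ and $b_n\to b$ in $L^1(Q)$. Let $X_n$ be Borel maps such that, for all $t$ and a.e.\ $x$,
\[
X_n(t,x)=x+\int_0^tb_n(s,X_n(s,x))\,ds,\qquad X_n(t,\cdot)\#dx\le C_0\,dx\ \text{ on }\T^d.
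\]
Then the maps $x\mapsto X_n(\cdot,x)\in C([0,T];\R^d)$ form a Cauchy sequence in measure.
\end{lemma}

\begin{proof}
The constants $C,C_1,C_2$ depend only on $\cH,d,T,C_0$ and $\phi$. By Fubini's theorem, every measure $\nu\ge0$ on $\T^d$ satisfies
\begin{equation}\label{average}
\int_{\T^d}\nu\big(B(X_n(t,x),\rho)\big)\,dx\le C\rho^d\,\nu(\T^d)\qquad\text{for all }\rho>0.
\end{equation}

Fix $L\ge1$ and $\delta>0$. Since $\cE$ is compact and convex, there is a continuous $M_\delta:Q\to\cE$ with $\iint|M-M_\delta|\,d\mu_t\,dt\le\delta$. Set
\[
\nu_t=(|M-M_\delta|+\delta)\,\mu_t,\qquad\text{so that}\qquad\int_0^T\nu_t(\T^d)\,dt\le C\delta .
\]
Divide $[0,T]$ into intervals of equal length $\sigma\le1/(2C_2)$, with $C_2$ as in (c) below. We take $\sigma$ so small that $|M_\delta(t,y)-M_\delta(a,x)|\le\delta$ whenever $|t-a|\le\sigma$ and $|y-x|\le(C_b+1)\sigma$.

Let $I=[a,a']$ be one of these intervals. For $r>0$, let $Z$ be the flow of $v=b*\phi_r$ and, with $C_1$ as in (b) below, put
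\[
\ell=Lr,\qquad N=C_1L,\qquad\rho=\Lambda^{1/2}(N+7)\ell+r\le CL^2r .
\]
We claim that, if $\rho\le\sigma$ and $n$ is large depending on $r$, then
\begin{equation}\label{claim}
\max_{t\in I}\big|X_n(t,x)-Z_{a,t}(X_n(a,x))\big|\le\rho
\end{equation}
for all $x\in\T^d$ outside a set of measure at most
\[
p_I:=\frac{C\sigma}{L}+CL^{2d}\int_I\nu_t(\T^d)\,dt .
\]
To prove the claim, we apply Lemma \ref{lem:tube} to $\gamma=X_n(\cdot,x)$ with the scalar product
\[
\langle z,z'\rangle_*=\overline M^{-1}z\cdot z',\qquad\overline M=M_\delta(a,\gamma(a)).
\]
Its norm and the standard one agree up to a factor $\Lambda^{1/2}$. We check each hypothesis by Chebyshev's inequality.

\emph{(a)} The $BV$ bound gives $\|b(t)-v(t)\|_{L^1}\le Cr$. Hence, for large $n$, the integral in $x$ of $\int_I|b_n-v|(t,\gamma(t))\,dt$ is at most $C\sigma r$. So (a) holds outside a set of measure $C\sigma/L$.

\emph{(b)} Let $W(y)=\int_I|\partial_t\det DZ_{a,t}(y)|\,dt$, so that $\det DZ_{a,t}\le1+W$. Liouville's formula and a change of variables give
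\[
\int_{\T^d}W\,dy=\int_I\int_{\T^d}|\diver v|\,dy\,dt\le C\sigma .
\]
By \eqref{average}, the integral of $W$ over $B(\gamma(a),6\Lambda^{1/2}\ell)$ is at most $L\ell^d$ outside a set of measure $C\sigma/L$. For such $x$, the image of this ball under $Z_{a,t}$ has volume at most $CL\ell^d$, and (b) holds with $N=C_1L$.

\emph{(c)} Let $t\in I$ and $|y-\gamma(t)|_*\le(N+7)\ell$. Then $B(y,r)\subset B(\gamma(t),\rho)$, and on the latter ball $|M-\overline M|\le|M-M_\delta|+\delta$ by the choice of $\sigma$. By \eqref{structure},
\[
Dv(t,\cdot)=\overline M\,(S_t*\phi_r)+\big((M-\overline M)S_t\big)*\phi_r+G*\phi_r .
\]
The first term is nonnegative for $\langle\cdot,\cdot\rangle_*$, because $S_t\ge0$. Bounding the other two, we get the inequality in (c) with
\[
k(t)=C_2+C_2\,r^{-d}\,\nu_t\big(B(\gamma(t),\rho)\big).
\]
Now $C_2\sigma\le1/2$ and $\rho/r\le CL^2$. So, by \eqref{average}, $\int_Ik\,dt\le1$ outside a set of measure $CL^{2d}\int_I\nu_t(\T^d)\,dt$. This proves the claim.

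It remains to add up the errors. Define
\[
q(t)=\sup_{\eps>0}\ \limsup_{n,n'\to\infty}\Big|\Big\{x\in\T^d:\max_{s\le t}|X_n(s,x)-X_{n'}(s,x)|>\eps\Big\}\Big| .
\]
Given $\eps>0$, fix $r$ with $\rho\le\min\{\sigma,\eps/3\}$. The maps $Z_{a,t}$ are then equi-Lipschitz, so for some $\eps'\in(0,\eps)$ they send $\eps'$-close points to $\eps/3$-close points. If $X_n(\cdot,x)$ and $X_{n'}(\cdot,x)$ are $\eps'$-close on $[0,a]$ and both satisfy \eqref{claim}, they are $\eps$-close on $[0,a']$. Therefore $q(a')\le q(a)+2p_I$. Since $q(0)=0$, summing over the intervals gives
\[
q(T)\le C/L+CL^{2d}\delta .
\]
Letting $\delta\to0$ and then $L\to\infty$, we obtain $q(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: the scheme.} Let $t_j=jT/n$ and $X_n(0,x)=x$. We define $X_n$ and $m_n(t)=X_n(t,\cdot)\#m_0$ successively on the intervals $[t_j,t_{j+1}]$, by solving $\partial_tX_n=b_n(t,X_n)$, where for $t_j\le t<t_{j+1}$
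\[
u_n(t,\cdot)=U^{m_n(t_j)}*\phi_{1/n},\qquad b_n(t,x)=-D_p\cH\big(x,Du_n(t,x),m_n(t_j)\big).
\]
On each interval $b_n$ is an autonomous $C^1$ field, so $X_n(t,\cdot)$ is a diffeomorphism of $\T^d$. Convolution preserves \eqref{bounds}. Hence $|b_n|\le C_b$ and
\[
\diver b_n=\tr\big[D_p^2\cH\,(K\,\Id-D^2u_n)\big]-\tr\big[KD_p^2\cH+D_xD_p\cH\big]\ge-\lambda,
\]
because the first trace is nonnegative and the second is bounded. By Liouville's formula $\det DX_n\ge e^{-\lambda T}$, and so
\begin{equation}\label{compress}
X_n(t,\cdot)\#dx\le e^{\lambda T}dx .
\end{equation}
It follows that $m_n$ satisfies i) and ii).

\emph{Step 2: the limit.} By Ascoli's theorem, a subsequence of $m_n$ converges in $C([0,T];\cP(\T^d))$ to a curve $m$, which again satisfies i) and ii). Define $u$ and $b$ by \eqref{drift}. Propositions \ref{prop:KAM} and \ref{prop:U} give $x_m=\bar x$, the first equation of \eqref{MFG} with $\alpha(t)=\alpha^{m(t)}$, and iv)--vi).

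Fix $t<T$. The measures $m_n(t_j)$ used at time $t$ converge to $m(t)$, so $u_n(t,\cdot)\to u(t,\cdot)$ uniformly. By \eqref{grad},
\begin{equation}\label{bconv}
b_n(t,y_n)\to b(t,y)\qquad\text{whenever }y_n\to y\text{ and }(t,y)\notin\Sigma .
\end{equation}
In particular $b_n(t,\cdot)\to b(t,\cdot)$ in $L^1(\T^d)$, while $m_n(t)\to m(t)$ weakly$^*$ in $L^\infty(\T^d)$. By dominated convergence we can pass to the limit in
\[
\int_{\T^d}\varphi(0,\cdot)\,dm_0+\int_0^T\!\!\int_{\T^d}(\partial_t\varphi+b_n\cdot D\varphi)\,dm_n(t)\,dt=0,\qquad\varphi\in C_c^1([0,T)\times\T^d).
\]
Thus $(u,\alpha,m)$ solves \eqref{MFG}.

\emph{Step 3: the flow.} By Lemma \ref{lem:flow}, along a further subsequence $X_n(\cdot,x)$ converges uniformly to some $X(\cdot,x)$ for a.e.\ $x$. Then $m(t)=X(t,\cdot)\#m_0$, and $X$ inherits \eqref{compress}. Since $\Sigma$ is negligible, for a.e.\ $x$ we have $(s,X(s,x))\notin\Sigma$ for a.e.\ $s$. By \eqref{bconv} and dominated convergence, the integral equation for $X_n$ passes to the limit and gives \eqref{flow}.
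\end{proof}

\begin{remark}
For the solution $m$ just constructed, $X$ is, up to null sets, the only Borel map which satisfies \eqref{flow} and $X(t,\cdot)\#dx\le C\,dx$ for some $C$ and all $t$. Indeed, Lemma \ref{lem:flow} applies to a sequence alternating between two such maps.
\end{remark}

\end{document}
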